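# A quantum algorithm for training wide classical neural networks at every depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zlokapa, Neven and Lloyd gave a quantum algorithm that approximates the output of a wide, sufficiently deep neural network trained on $n$ examples. Its runtime is polylogarithmic in $n$ provided that the data allow efficient state preparation and readout. For monotone or odd activations, we remove the state preparation condition, the depth condition and the approximation of the kernel. After preprocessing that is nearly linear in $n$, our algorithm inverts the exact, dense neural tangent kernel of any separated dataset at any depth. Its cost is linear in the condition number and polylogarithmic in $n$. For deep networks, we replace the readout condition by an optimal dependence on the classification margin, and show that the quantum speedup there is exactly quadratic. Below an explicit critical depth, the same framework solves BQP-hard instances and gives an exponential separation from all classical algorithms in query complexity.

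---

Quantum linear systems algorithms [1] can be exponentially faster than classical ones, but only when the input state can be prepared, the matrix can be accessed and the answer can be read out [2]. Wide neural networks are a natural place to test these requirements. In the infinite-width limit, gradient descent on the squared loss is governed by the neural tangent kernel (NTK) [3, 4]. The mean output of the trained network at a test point $x_*$ is

$$f_*=\mathbf k_*^TK^{-1}\mathbf y. \tag{1}$$

Here $K$ is the kernel matrix of the training inputs, $\mathbf k_*$ lists the kernel values between $x_*$ and those inputs, and $\mathbf y\in\{\pm1\}^n$ holds the labels.

Zlokapa, Neven and Lloyd [5] used the conditioning results of Agarwal, Awasthi and Kale [6] to show that $K$ is within $O(1/n)$ of a multiple of the identity beyond a depth $L_{\rm conv}$. They replace $K$ by a diagonal or sparse matrix and evaluate Eq. (1) on a quantum computer. The costs of post-selecting $|k_*\rangle$ and of measuring the final overlap depend on the data and were checked numerically. A recent review still lists both as requirements [7]. Neither holds automatically: on a simple dataset, every algorithm in the access model of Ref. [5] needs $\Omega(\sqrt n)$ queries (Theorem IV.1).

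Other quantum methods do not close this gap. Solvers for general dense matrices pay a factor of $\sqrt n$ [8]. Nguyen, Kiani and Lloyd [9] block-encode dense power-law kernels efficiently, but in fixed dimension and on nearly uniform or adaptively refined meshes. Lowe, Kim and Bondesan [10] show that a fixed kernel on i.i.d. data has condition number $\Omega(n)$, an obstruction that is avoided when the depth grows with $n$. The exponential advantage of Zhao et al. [11] for classification concerns memory rather than time.

Our main result is a quantum algorithm for Eq. (1) with the exact kernel, on worst-case data, in any dimension and at any depth. It builds on two classical ideas. Radhakrishnan, Belkin and Uhler [12] showed that the NTK on nonnegative data tends to a power-law singular kernel at infinite depth. Backurs, Charikar, Indyk and Siminelakis [13] showed that sums of positive, polynomially decaying kernels can be estimated in polylogarithmic time (see also Ref. [14]). We prove a power-law bound that is uniform in the depth. We then design a sampling index that also handles the zeros and sign changes of the NTK, and show that it block-encodes $K$ with normalization close to $\|K\|$. Finally, we locate the depth at which the resulting speedup changes from exponential to quadratic.

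## Neural Tangent Kernel Framework

The training inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors with $|x_i\cdot x_j|\le1-\delta$ for $i\ne j$, where $\delta\ge 1/\mathrm{poly}(n)$ as in Ref. [5]. Each input, including $x_*$, has at most $s$ nonzero coordinates. Dense data are covered by taking $s=d$.

The network is fully connected with $L$ hidden layers. Its activation $\sigma$ has mean zero and variance one on a standard Gaussian input $Z$. Two constants describe it:

$$a=1-\mu=\big(\mathbb E[Z\sigma(Z)]\big)^2,\qquad \chi=\mathbb E[\sigma'(Z)^2].$$

We assume $0<\mu<1$ and $\chi<\infty$. In the main text, $\sigma$ is also monotone or odd, which includes normalized erf, tanh, ReLU and softplus. The Supplementary Information treats every activation with $0<\mu<1$, with errors measured against an entrywise upper bound on $\mathbf k_*$.

We scale the kernel so that $K_{ii}=1$, which leaves $f_*$ unchanged. It is then a function $k(\rho)$ of the inner product. The property we exploit is that $g(\rho)=k(\rho)/\rho$ grows at most like a fixed power:

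$$1\le\frac{g(\rho)}{g(\rho')}\le C\left(\frac{1-\rho'}{1-\rho}\right)^{\tau}\qquad(0\le\rho'\le\rho<1).$$

The constants $C$ and $\tau$ do not depend on $L$ (Lemma I.1). Rough information about distances therefore suffices to sample the kernel at every depth.

Two depths will matter:

$$L_c=\frac{\log n}{\log(\chi/a)},\qquad L_*=L_c+\frac{\log(1/\delta)}{\log\chi}.$$

We call a network *deep* if $L\ge(1+\eta)L_*$ for a fixed $\eta>0$. For large $n$, its kernel is diagonally dominant (Lemma I.3). The depth $L_{\rm conv}=8\log(n/\delta)/\mu$ of Ref. [5] is always at least $5L_*$. For erf, $L_{\rm conv}\approx93\log(n/\delta)$, whereas $L_*\approx3.4\log n+4.9\log(1/\delta)$.

## Quantum algorithm

As in Ref. [5], the data are processed once and stored in a quantum random access memory (QRAM). We store them together with an *index*, which is built classically in time $\tilde O(ns^2+d)$. The index attaches to each point $x$ a probability distribution $q_x$ on the training set. It depends on neither the labels nor the depth, and on the activation only through an upper bound on $\tau$. The notation $\tilde O$ hides logarithmic factors and constants depending on $\sigma$.

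Write $t_0=s^2+L$. The index gives three guarantees on every dataset.

1. **State preparation.** If $\mathbf k_*\neq0$, the state $|k_*\rangle$ is prepared in time $\tilde O(t_0)$ (Theorem III.1).
2. **Any depth.** Suppose the spectrum of $K$ lies in a known interval $[\lambda_-,\lambda_+]$, and put $\kappa=\lambda_+/\lambda_-$. The state proportional to $K^{-1}\mathbf y$ is prepared in time $\tilde O(s\kappa t_0)$. The output $f_*$ is estimated to error $\epsilon\|\mathbf k_*\|_2\|\mathbf y\|_2/\lambda_-$ in time $\tilde O(s\kappa t_0/\epsilon)$ (Theorem III.3).
3. **Deep networks.** The output is estimated to the smaller error $\epsilon\|\mathbf k_*\|_1$ in time $\tilde O(t_0/\epsilon)$ (Theorem III.4).

Errors are measured relative to $\mathbf k_*$ because the output of a deep network is typically tiny, so an absolute error bound would not determine its sign.

> **Algorithm 1. Training with the exact NTK.**
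>
> **KernelState.** Estimate $\|\mathbf k_*\|_2$ by sampling $q_*$. Prepare $\sum_j\sqrt{q_*(j)}|j\rangle$. Rotate an ancilla by an amplitude proportional to $k(x_*\cdot x_j)/\sqrt{q_*(j)}$.
>
> **AnyDepth.** Block-encode $K$ using the states $\sum_j\sqrt{q_i(j)}|j\rangle$. Invert the block-encoding. Estimate its matrix element between KernelState and $|y\rangle$.
>
> **Deep.** In superposition, draw $j_0\sim q_*$ and a short uniformly random walk from $j_0$. Compute the corresponding sample of the Neumann series for $f_*$. Estimate its mean by amplitude estimation.

For a deep network, the predicted class is found in time $\tilde O(t_0/\gamma)$ whenever the *margin* $|f_*|/\|\mathbf k_*\|_1$ is at least $\gamma$. The readout of Ref. [5] instead takes order $\omega^{-2}$ measurements, where $\omega$ is the overlap between the normalized vectors $\mathbf k_*$ and $K^{-1}\mathbf y$. Since $\|K\|\le3/2$ and $\|\mathbf k_*\|_1\le\sqrt n\|\mathbf k_*\|_2$, the margin is at least $2\omega/3$. When a single neighbor decides the class, the margin is of order one while $\omega^{-2}$ is of order $n$.

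| | Ref. [5] | This work |
|---|---|---|
| Depth | $L\ge L_{\rm conv}$ | every $L\ge1$ |
| Matrix inverted | diagonal or sparsified, with $O(1/n)$ bias | exact |
| Attempts to prepare the kernel state | data dependent, can be $n$ | $\tilde O(1)$ |
| Readout for deep networks | $O(\omega^{-2})$ | $\tilde O(1/\gamma)$, optimal |
| Separation from all classical algorithms | not proved | exponential in queries, below $L_c$ |

## Comparison with classical algorithms

For deep networks, the index also gives a classical algorithm with runtime $\tilde O(t_0/\gamma^2)$. Both $1/\gamma$ and $1/\gamma^2$ are optimal for preprocessing that does not see the labels (Theorem IV.1). In the regime of Ref. [5], both algorithms are thus exponentially faster than gradient descent when $s$, $L$ and $1/\gamma$ are polylogarithmic. The advantage of the quantum one over the classical one is quadratic.

Shallower networks behave differently. For every rational $0\le\nu<1$, we construct sparse datasets with $\delta=1/2$ and depth $(\nu+o(1))L_c$ on which our algorithm finds the class in polylogarithmic time, including state preparation and readout. Finding that class is BQP-hard. Classical algorithms with the same access to the data and index need $n^{\Omega(1)}$ queries (Theorem IV.2).

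Since $L_*=L_c+O(1)$ for constant $\delta$, the threshold is sharp to first order. The estimation task in guarantee 2, with all parameters polylogarithmic, is BQP-hard at depth $(1-\eta)L_c$ and classically easy at depth $(1+\eta)L_c$.

## Outlook

Sparsity of the kernel and efficient post-selection turn out to be unnecessary assumptions for fully connected networks. Some limitations remain.

- Our cost is polynomial in $s$, and hence in $d$ for dense data. Ref. [5] has polylogarithmic dependence on $d$, at a cost inverse to the precision of its inner products.
- The constants depending on $\sigma$ are large and have not been optimized. We report no experiments.
- We exclude $\mu=1$, where the infinitely deep network becomes an exact nearest-neighbor classifier [12].
- As for sparse linear systems [1], the exponential separation concerns computation with given access to the input, and does not charge for loading it.

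Our hard datasets are sparse and high dimensional. Whether an exponential separation exists for $d=\mathrm{polylog}(n)$ is open, as is the extension to convolutional kernels.

---

# Supplementary information

## I. Properties of the neural tangent kernel

### A. Preliminaries

**Data.** The data are as in the main text, and $n$ exceeds a sufficiently large constant. The matrix $X$ has rows $x_i$. The unit vector $x_*$ need not be separated from the training set, but it is chosen independently of the random bits of the index.

**Activation.** The function $\sigma$ is locally absolutely continuous and normalized, with $0<\mu<1$ and $\chi<\infty$. From here on it need not be monotone or odd. The letter $C$ denotes constants that depend only on $\sigma$. Logarithms are natural.

**Cost model.** QRAM lookups, controlled rotations, real arithmetic, and evaluations of the dual activation and its derivative are exact and have unit cost. The notation $\tilde O$ hides constants depending on $\sigma$ and fixed powers of $\log(nd\kappa/\epsilon)$. Estimates succeed with probability at least $2/3$.

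The dual activation is $\phi(z)=\mathbb E[\sigma(Z)\sigma(Z')]$, where $Z,Z'$ are standard Gaussians with correlation $z$. By Ref. [15],

$$\phi(z)=\sum_{j\ge1}b_jz^j,\qquad b_j\ge0,\qquad \sum_jb_j=1,\qquad b_1=a,$$

and $\phi'(z)=\mathbb E[\sigma'(Z)\sigma'(Z')]$. In particular $\chi=\phi'(1)\ge1+\mu$.

Put $z_0=\rho$ and $z_{j+1}=\phi(z_j)$. The NTK recursion [3] is $\Theta_0=z_0$ and $\Theta_h=z_h+\phi'(z_{h-1})\Theta_{h-1}$. It takes $O(L)$ operations and gives

$$\Theta_L(\rho)=\sum_{h=0}^Lz_h\prod_{j=h}^{L-1}\phi'(z_j),\qquad k(\rho)=\frac{\Theta_L(\rho)}{\Theta_L(1)},\qquad \Theta_L(1)=\sum_{h=0}^L\chi^h. \tag{S1}$$

Thus $k$ is a power series with nonnegative coefficients, $k(0)=0$ and $k(1)=1$. It follows that $|k(\rho)|\le k(|\rho|)\le|\rho|$, and that $g(\rho)=k(\rho)/\rho$ is nondecreasing on $[0,1]$. Define

$$\beta=g(0)=\frac{(L+1)a^L}{\Theta_L(1)},\qquad\tau=\frac{\log(\chi/a^2)}{\log(1+\mu)}.$$

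### B. Bounding elements of the NTK

**Lemma I.1 (Uniform power law).** For every $L\ge1$:

- (a) $\beta\le g(\rho)\le C\beta$ for $0\le\rho\le7/8$.
- (b) $|k(\rho)-\beta\rho|\le C\beta\rho^2$ for $|\rho|\le1/2$.
- (c) $g(\rho)(1-\rho)^\tau\le Cg(\rho')(1-\rho')^\tau$ for $0\le\rho'\le\rho\le1$.

*Proof.* Let $\psi(z)=z/(1-z)$. For $0\le z<1$ we have $\phi(z)\le z(a+\mu z)$, and hence $1-\phi(z)\ge(1-z)(1+\mu z)$. Since $(1+\mu z)/(a+\mu z)\ge1+\mu$,

$$\psi(\phi(z))\le\frac{\psi(z)}{1+\mu}. \tag{S2}$$

So $\sum_jz_j\le C\psi(\rho)$ for $0\le\rho<1$. The inequalities $\phi'(z)\le a+\chi z$ and $\phi(z)\le z\phi'(z)$ now give, for every $\ell$,

$$\prod_{j<\ell}\phi'(z_j)\le a^\ell e^{C\psi(\rho)},\qquad \Theta_L(\rho)\le(L+1)\rho\prod_{j<L}\phi'(z_j). \tag{S3}$$

This proves (a). The terms of $k(\rho)$ of degree at least two have total magnitude at most $4\rho^2k(1/2)$ when $|\rho|\le 1/2$, which proves (b).

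For (c), replacing $\rho>0$ by $\phi(\rho)$ in (S1) shifts every index by one. The ratio of the old $h$th term to the new one telescopes to

$$\frac{z_h}{z_{h+1}}\cdot\frac{\phi'(z_h)}{\phi'(z_L)}\le\frac{\chi}{a^2}.$$

Therefore $k(\rho)\le(\chi/a^2)k(\phi(\rho))$ at every depth.

Suppose $1/2\le\rho'\le\rho<1$. By (S2), the orbit of $\rho$ is at most $\rho'$ after $\lceil\log_{1+\mu}(\psi(\rho)/\psi(\rho'))\rceil$ steps. Monotonicity of $k$ gives

$$\frac{g(\rho)}{g(\rho')}\le\frac{k(\rho)}{k(\rho')}\le\frac\chi{a^2}\left(\frac{\psi(\rho)}{\psi(\rho')}\right)^\tau\le C\left(\frac{1-\rho'}{1-\rho}\right)^\tau.$$

The case $\rho\le1/2$ follows from (a). The case $\rho'<1/2<\rho$ follows by passing through $1/2$, and $\rho=1$ is trivial. ∎

To include negative inner products, we use an envelope of the kernel.

**Definition I.1.** Let $\bar k(\rho)=|k(\rho)|$ if $\sigma$ is monotone or odd, and $\bar k(\rho)=k(|\rho|)$ otherwise. Put $\bar g(\rho)=\bar k(\rho)/|\rho|$, with $\bar g(0)=\beta$. Let $\bar{\mathbf k}$ be the vector with entries $\bar k_j=\bar k(x_*\cdot x_j)$. For $\rho\ne0$, define

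$$w(\rho,\rho')=\min\left\{1,\frac{1-|\rho|}{1-\mathrm{sgn}(\rho)\rho'}\right\},$$

with $w=1$ if the denominator vanishes.

The vectors $\bar{\mathbf k}$ and $\mathbf k_*$ have the same norms when $\sigma$ is monotone or odd. The same holds for any $\sigma$ on nonnegative data, such as images.

**Lemma I.2.** For all $\rho,\rho'\in[-1,1]$ with $\rho\neq0$,

$$\beta/C\le\bar g(\rho)\le g(|\rho|),\qquad \bar g(\rho)\,w(\rho,\rho')^\tau\le C\,\bar g(\rho').$$

The same inequalities hold with $g(|\cdot|)$ in place of $\bar g$.

*Proof.* Consider $g(|\cdot|)$ first. If $|\rho'|\ge|\rho|$, use monotonicity. Otherwise $w\le(1-|\rho|)/(1-|\rho'|)$ and Lemma I.1(c) applies. This also settles $\bar g$ unless $\sigma$ is monotone and not odd.

In that case we claim that $\beta/C\le\bar g(\rho)\le C\beta$ for $-1\le\rho<0$. Since $\sigma'$ has one sign, $\phi'>0$ on $(-1,1)$. Since $\sigma$ is not odd, some even coefficient $b_j$ is positive, so $\phi(-1)>-1$. Hence $z_j\in[\phi(-1),0)$ for $j\ge1$. Using $|\phi(z)|\le\phi(|z|)$ and (S2), we get $\sum_{j\ge1}|z_j|\le C$.

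On $[\phi(-1),0]$, the functions $\phi'(z)/a$ and $\phi(z)/(az)$ are smooth, positive and equal to one at zero. Their logarithms are therefore bounded in magnitude by $C|z|$. The $h$th term of $\Theta_L(\rho)/\rho$ is

$$\prod_{j<h}\frac{\phi(z_j)}{z_j}\prod_{h\le j<L}\phi'(z_j).$$

Its factors with $j\ge1$ have product within a constant factor of $a^{L-1}$. The factor with $j=0$ lies in $[0,\chi]$, and is at least $1/C$ when $h\ge1$. Summing over $h$ proves the claim.

The first pair of inequalities follows, and so does the last inequality when $\rho<0$. For $\rho>0$ and $\rho'\ge0$ it was proved above. For $\rho>0>\rho'$ we have $w\le1-\rho$, and Lemma I.1(c) gives $g(\rho)w^\tau\le C\beta\le C\bar g(\rho')$. ∎

### C. Depth for diagonal dominance

Exponential convergence of the NTK with depth is studied in Refs. [6, 16]. We need the following joint dependence on $n$ and $\delta$.

**Lemma I.3.** Fix $\eta>0$. If $n\ge n_0(\sigma,\eta)$ and $L\ge(1+\eta)L_*$, then $|K_{ij}|\le1/(2n)$ for all $i\ne j$. Moreover, $L_{\rm conv}\ge5L_*$.

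*Proof.* Choose $\zeta\in(0,1)$ such that $\log\phi'(1-\zeta)\ge(\log\chi)/(1+\eta/2)$. Start the orbit at $z_0=1-\delta$, and let $J$ be the first index with $z_J\le1-\zeta$. Convexity gives $1-\phi(z)\ge\phi'(z)(1-z)$, so $1\ge\delta\,\phi'(1-\zeta)^J$. Thus $J\le(1+\eta/2)(L_*-L_c)$, and

$$L-J\ge L_c+\frac{\eta L}{2+2\eta}.$$

In (S3), bound the first $J$ factors by $\chi$ and apply the product estimate starting from $z_J$. Since $\Theta_L(1)\ge\chi^L$,

$$k(1-\delta)\le e^{C/\zeta}(L+1)(a/\chi)^{L-J}\le\frac{e^{C/\zeta}}n(L+1)(a/\chi)^{\eta L/(2+2\eta)}.$$

This is at most $1/(2n)$ for large $n$, because $L\ge L_c\to\infty$. The last assertion follows from $\log(\chi/a)\ge\log\chi\ge\mu\log2$ and $8\log2>5$. ∎

### D. Eigenvalue bounds

The next lemma lets us bound the cost of accessing $K$ by its largest eigenvalue.

**Lemma I.4.** We have $\beta\|X\|^2\le\|K\|$. With $\rho_{il}=x_i\cdot x_l$, every $i$ satisfies

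$$\sum_l\rho_{il}^2\,g(|\rho_{il}|)\le C\|K\|\log(2/\delta).$$

*Proof.* Entrywise powers of $XX^T$ are positive semidefinite by the Schur product theorem. Hence $K\succeq\beta XX^T$, which is the first claim.

By Lemma I.1(a), the terms with $|\rho_{il}|<7/8$ sum to at most $C\beta\|Xx_i\|^2\le C\|K\|$. The term $l=i$ equals $1\le\|K\|$.

Group the remaining indices by the sign of $\rho_{il}$ and by the value $u\in\{1/8,1/16,\dots\}$ for which $u/2<1-|\rho_{il}|\le u$. There are $O(\log(2/\delta))$ nonempty groups. The points of one group $S$ lie within $\sqrt{2u}$ of a common center $\pm x_i$, so their mutual inner products are at least $1-4u\ge1/2$. Testing $K$ on the indicator vector of $S$ gives

$$\|K\|\ge|S|\,k(1-4u)\ge\tfrac12|S|\,g(1-4u).$$

By Lemma I.1(c), $g(|\rho_{il}|)\le Cg(1-4u)$ on $S$. Each group therefore contributes at most $C\|K\|$. ∎

## II. Sampling the NTK

### A. The index

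The index is specified by the geometry of the inputs alone.

**Definition II.1.** An *index of order $p$ and quality $M$* consists of distributions $q_x$ on $[n]$ for $x\in\{x_*,x_1,\dots,x_n\}$, abbreviated $q_*$ and $q_i$. Writing $\rho_l=x\cdot x_l$, we require the first two conditions below whenever $\rho_j\ne0$, and the third for all $i,j$:

$$q_x(j)\ge\frac{\rho_j^2}{M\sum_l\rho_l^2\,w(\rho_j,\rho_l)^p}, \tag{I1}$$

$$q_x(j)\ge\frac{|\rho_j|}{M\sum_l|\rho_l|}\quad\text{for }x=x_*, \tag{I2}$$

$$\sqrt{q_i(j)q_j(i)}\ge\frac{|x_i\cdot x_j|}{Ms\|X\|^2}. \tag{I3}$$

Classical access means evaluating and sampling $q_x$. Quantum access also allows preparing $\sum_j\sqrt{q_x(j)}|j\rangle$, and all of this coherently over the choice of $x$.

Our construction combines multiscale hashing [13, 17] with trees of summed outer products [18]. Placing such a tree in every bucket prevents points nearly orthogonal to $x$ from diluting the samples.

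**Theorem II.1.** Fix an integer $p\ge1$. In classical time $\tilde O(ns^2+d)$ one can build a data structure with the following property. For each $x_*$, with probability at least $1-n^{-2}$, it is an index of order $p$ and quality $M=O_p(\log^2n)$. Classical and quantum access take time $\tilde O(s^2)$.

*Proof.* **Buckets.** For a nonempty set $B\subseteq[n]$ and a vector $v$, define the distribution

$$D_{B,v}(j)=\frac{(v\cdot x_j)^2}{\sum_{l\in B}(v\cdot x_l)^2}\qquad(j\in B).$$

If the denominator vanishes, take the uniform distribution on $B$.

Store a balanced binary tree on $B$. Each node holds a sorted list of the nonzero entries of $\sum_lx_lx_l^T$, where $l$ ranges over its leaves. Building the tree takes time $\tilde O(|B|s^2)$. If $v$ has $s'$ nonzero entries, the mass $\sum_l(v\cdot x_l)^2$ of a node is computed in time $\tilde O(s'^2)$. Descending the tree samples $D_{B,v}$, and descending it coherently prepares the corresponding state [19].

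**Tables.** Build $\lceil5\log_2n\rceil$ independent copies of each table below, with a tree in every nonempty bucket. Also build a tree on $[n]$.

- *Geometric tables.* Let $r$ range over $2,1,\frac12,\dots,r_0$, where $r_0$ is the first of these values that is at most $\sqrt\delta/n$. Hash the points by
$$h(x)=\left(\left\lfloor\frac{G_t\cdot x}{8pr}+u_t\right\rfloor\right)_{t=1}^{2p},$$
with independent standard Gaussian vectors $G_t$ and uniform shifts $u_t\in[0,1)$. For each sign $\varsigma$, the table supplies the component $D_{B,x}$ with $B=\{l:h(x_l)=h(\varsigma x)\}$. If this set is empty, use $D_{[n],x}$.
- *Random tables.* For each power of two $b\le4n$, assign the points independently and uniformly to $b$ buckets. The table supplies one component, the average of $D_{B,x}$ over its nonempty buckets.

Add the uniform distribution on $[n]$, for a total of $O(\log^2n)$ components. The distribution $q_x$ gives these equal weights summing to $1/2$. It spreads the remaining half evenly over the components $D_{[n],e_c}$ with $c\in\mathrm{supp}(x)$.

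**Access.** All component probabilities of a given $j$ can be evaluated in total time $\tilde O(s^2)$. To prepare the state for $q_x$, prepare a superposition of component labels, followed by the state of the selected component. The label and $j$ determine the bucket and the tree path, so these can be erased. Finally, erase the label by reversing the preparation of its conditional distribution given $j$.

**Condition (I1).** Fix $x$ and $j$. Let $\varsigma=\mathrm{sgn}\,\rho_j$ and $\Delta_l=\|\varsigma x-x_l\|$, so that $w(\rho_j,\rho_l)=\min\{1,\Delta_j^2/\Delta_l^2\}$. Let $W\ge\rho_j^2$ be the sum in the denominator of (I1).

Take the smallest scale $r\ge\Delta_j$, and let $B$ be the bucket of $\varsigma x$. One coordinate of the hash separates two points at distance $\Delta$ with probability at most $\Delta/(8pr)$. It keeps them together with probability at most $8pr/\Delta$. Hence

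$$\Pr[j\notin B]\le\tfrac14,\qquad\Pr[l\in B]\le\min\{1,(8pr/\Delta_l)^{2p}\}.$$

If $r\le2\Delta_j$, it follows that

$$\mathbb E\sum_{l\in B}\rho_l^2\le(16p)^{2p}W. \tag{S4}$$

Otherwise $r=r_0$ and $\Delta_j\le\sqrt\delta/4$. Then $\rho_j^2\ge1/2$, and $\Delta_l\ge\sqrt{2\delta}-\Delta_j\ge\sqrt\delta$ for $l\ne j$. The expectation is at most $1+n(8p/n)^{2p}$, so (S4) holds again.

By Markov's inequality, each copy of the table has $D_{B,x}(j)\ge\rho_j^2/(4(16p)^{2p}W)$ with probability at least $1/2$.

**Condition (I2).** Let $V=\sum_l|\rho_l|/|\rho_j|$. If $V>n$, the uniform component suffices. Otherwise take $2V\le b<4V$. With probability at least $1/2$, the other points in the bucket of $j$ satisfy $\sum_l|\rho_l|\le|\rho_j|$, and hence $\sum_l\rho_l^2\le\rho_j^2$. That component then gives $j$ probability at least $1/(2b)\ge1/(8V)$.

Each of these $n(n+2)$ requirements fails in all copies with probability at most $n^{-5}$. A union bound proves (I1) and (I2) with the stated quality.

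**Condition (I3).** Let $S=\mathrm{supp}(x_i)\cap\mathrm{supp}(x_j)$. Since $\|Xe_c\|\le\|X\|$,

$$q_i(j)\ge\frac1{2s\|X\|^2}\sum_{c\in S}x_{jc}^2.$$

Multiply by the same bound with $i$ and $j$ exchanged, and apply Cauchy–Schwarz. ∎

### B. Domination of the kernel

From now on we fix an integer $p\ge2\tau$. The algorithms below work with any index of order $p$, quality $M=\tilde O(1)$ and access time $\tilde O(s^2)$.

**Lemma II.2.** With $\Lambda=CM$, the following hold at every depth:

$$\bar k_j^{\,r}\le\Lambda\,\|\bar{\mathbf k}\|_r^r\;q_*(j)\qquad(r=1,2), \tag{S5}$$

$$|K_{ij}|\le\Lambda\big(s+\log(2/\delta)\big)\|K\|\sqrt{q_i(j)q_j(i)}. \tag{S6}$$

*Proof.* Both statements are trivial when the relevant inner product vanishes. Otherwise, (I1) and Lemma I.2 give

$$\frac{\bar k_j^2}{q_*(j)}\le M\sum_l\rho_l^2\big(\bar g(\rho_j)w(\rho_j,\rho_l)^\tau\big)^2\le CM\|\bar{\mathbf k}\|_2^2.$$

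If $|\rho_j|\ge1/2$, then $\bar k_j\le2\rho_j^2\bar g(\rho_j)$. The same two facts give

$$\frac{\bar k_j}{q_*(j)}\le CM\sum_l\rho_l^2\bar g(\rho_l)\le CM\|\bar{\mathbf k}\|_1.$$

If $|\rho_j|<1/2$, then $\bar k_j\le C\beta|\rho_j|$. By (I2) and $\bar g\ge\beta/C$,

$$\frac{\bar k_j}{q_*(j)}\le CM\beta\sum_l|\rho_l|\le CM\|\bar{\mathbf k}\|_1.$$

This proves (S5).

For (S6), first let $|\rho_{ij}|\ge1/2$. Apply (I1), Lemma I.2 for $g(|\cdot|)$, and Lemma I.4:

$$\frac{|K_{ij}|}{q_i(j)}\le CM\sum_l\rho_{il}^2g(|\rho_{il}|)\le CM\|K\|\log(2/\delta).$$

Take the geometric mean with the same bound for $|K_{ij}|/q_j(i)$. If $|\rho_{ij}|<1/2$, then (I3) and Lemma I.4 give

$$|K_{ij}|\le C\beta|\rho_{ij}|\le CMs\|K\|\sqrt{q_i(j)q_j(i)}.\qquad∎$$

## III. Quantum algorithm

### A. Preparation of kernel states

We apply quantum rejection sampling [20] with the index as the proposal distribution. Recall that $t_0=s^2+L$, and write $k_j=k(x_*\cdot x_j)$.

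**Theorem III.1.** In classical time $\tilde O(t_0)$, with probability $1-O(n^{-2})$, one obtains numbers $N_1,N_2$ satisfying $\|\bar{\mathbf k}\|_r^r\le N_r\le2\|\bar{\mathbf k}\|_r^r$. If $N_2>0$, a circuit of cost $\tilde O(t_0)$ prepares

$$\frac1{\sqrt{\Lambda N_2}}\sum_jk_j|j\rangle|0\rangle+|\mathrm{rest}\rangle|1\rangle.$$

For monotone or odd activations, post-selection thus yields $|k_*\rangle$ with probability at least $1/(2\Lambda)$.

*Proof.* For $j\sim q_*$, the variable $\bar k_j^{\,r}/q_*(j)$ has mean $\|\bar{\mathbf k}\|_r^r$. By (S5) it lies between zero and $\Lambda$ times its mean. By the multiplicative Chernoff bound, a rescaled average of $O(\Lambda\log n)$ samples gives $N_r$.

Next prepare $\sum_j\sqrt{q_*(j)}|j\rangle$. Rotate an ancilla so that its amplitude on $|0\rangle$ is $k_j/\sqrt{\Lambda N_2q_*(j)}$, and uncompute the arithmetic. This amplitude lies in $[-1,1]$ by (S5). ∎

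If $N_2=0$, then $f_*=0$ and the algorithms below return zero.

### B. Quantum linear systems algorithm

A block-encoding of a matrix is a unitary that equals that matrix when its ancillas are initialized in, and projected onto, the zero state.

**Lemma III.2.** Given $\lambda_+\ge\|K\|$, there is a block-encoding of $K/\alpha$ with $\alpha=\tilde O(s\lambda_+)$ and cost $\tilde O(t_0)$.

*Proof.* Set $\alpha=2\Lambda(s+\log(2/\delta))\lambda_+$. Let

$$V|i,0\rangle=\sum_j\sqrt{q_i(j)}\,|i,j\rangle.$$

Controlled on $|i,j\rangle$, let $O$ rotate an ancilla to have amplitude $K_{ij}/(\alpha\sqrt{q_i(j)q_j(i)})$ on $|0\rangle$, with $0/0=0$. This is possible by (S6). Then

$$\langle i,0,0|\,V^\dagger\,\mathrm{SWAP}\,O\,V\,|j,0,0\rangle=K_{ij}/\alpha.\qquad∎$$

We use three published results. Let $H$ be a block-encoded Hermitian matrix with spectrum in $[\lambda,1]$, where $0<\lambda\le1/2$.

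- A block-encoding of $\lambda H^{-1}/2$ with error $\epsilon$ takes $O(\lambda^{-1}\log(1/(\lambda\epsilon)))$ uses of the block-encoding of $H$ [21, Theorem 41].
- The state proportional to $H^{-1}|y\rangle$ can be prepared to error $\epsilon$ with $O(\lambda^{-1}\log(1/\epsilon))$ uses of the block-encoding and of the preparation of $|y\rangle$ [22].
- The acceptance probability of a circuit can be estimated to error $\epsilon$ with $O(1/\epsilon)$ uses of the circuit and its inverse [23].

**Theorem III.3 (Training at every depth).** Let $L\ge1$. Suppose $\lambda_-I\preceq K\preceq\lambda_+I$ for known $\lambda_\pm>0$, and put $\kappa=\lambda_+/\lambda_-$. The state proportional to $K^{-1}\mathbf y$ can be prepared to error $\epsilon$ in time $\tilde O(s\kappa t_0)$. In time $\tilde O(s\kappa t_0/\epsilon)$, a quantum algorithm outputs $\hat f$ with

$$|\hat f-f_*|\le\epsilon\,\frac{\|\bar{\mathbf k}\|_2\|\mathbf y\|_2}{\lambda_-}.$$

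*Proof.* Apply the results above to $H=K/\alpha$, with $\lambda^{-1}=\alpha/\lambda_-=\tilde O(s\kappa)$. The state $|y\rangle$ is a uniform superposition with signs read from QRAM. This gives the first claim.

For the second, compose the preparation of $|y\rangle$, the block-encoding of $\lambda_-K^{-1}/2$, and the inverse of the circuit of Theorem III.1, using separate ancillas. Up to the inversion error, the all-zero amplitude of this circuit is

$$\frac{\lambda_-f_*}{2\sqrt{\Lambda N_2n}}.$$

Estimate it to total error $\epsilon/(4\sqrt\Lambda)$ by a Hadamard test and amplitude estimation, then rescale. ∎

### C. Readout for deep networks

The factor $\|\mathbf y\|_2=\sqrt n$ is wasteful when a few training points dominate $\mathbf k_*$. For deep networks we avoid it by using the index to start an Ulam–von Neumann walk [24].

**Theorem III.4.** Under the hypotheses of Lemma I.3, and in particular for $L\ge L_{\rm conv}$, the output $f_*$ can be estimated to error $\epsilon\|\bar{\mathbf k}\|_1$ in quantum time $\tilde O(t_0/\epsilon)$, or in classical time $\tilde O(t_0/\epsilon^2)$. This holds for every $0<\epsilon<1$.

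*Proof.* Write $K=I+E$, so that $|E_{ij}|\le1/(2n)$ for all $i,j$. Let $m=\lceil\log_2(2/\epsilon)\rceil$. Draw $j_0\sim q_*$, draw $j_1,\dots,j_m$ independently and uniformly from $[n]$, and set

$$Y=\frac{k_{j_0}}{q_*(j_0)}\sum_{r=0}^my_{j_r}\prod_{t=1}^r\big(-nE_{j_{t-1}j_t}\big).$$

Then $\mathbb EY=\sum_{r\le m}\mathbf k_*^T(-E)^r\mathbf y$. Since $\|E^r\mathbf y\|_\infty\le2^{-r}$,

$$|\mathbb EY-f_*|\le2^{-m}\|\mathbf k_*\|_1\le\tfrac\epsilon2\|\bar{\mathbf k}\|_1.$$

By (S5), $|Y|\le2\Lambda N_1$. One sample costs $\tilde O(t_0)$, and it suffices to estimate the mean to error $\epsilon N_1/4$.

Classically, Hoeffding's inequality shows that $O(\Lambda^2/\epsilon^2)$ samples suffice. On a quantum computer, generate the walk coherently and accept with probability $1/2+Y/(4\Lambda N_1)$. Amplitude estimation then needs $O(\Lambda/\epsilon)$ repetitions. ∎

## IV. Hard datasets

### A. Deep networks

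**Theorem IV.1.** Let $\delta=1/2$ and $s=2$, and let the depth satisfy the hypotheses of Lemma I.3. Consider finding $\mathrm{sgn}\,f_*$ under the promise $|f_*|\ge\gamma\|\bar{\mathbf k}\|_1>0$.

- (a) For $n^{-1/3}\le\gamma\le1/10$, this requires $\Omega(1/\gamma)$ quantum or $\Omega(1/\gamma^2)$ classical label queries, even after arbitrary preprocessing of the inputs.
- (b) With access only to the labels and to a unitary $|i\rangle|0\rangle\mapsto|i\rangle|x_i\rangle$, it requires $\Omega(\sqrt n)$ quantum queries, even for $\gamma=1$.

*Proof.* (a) Take $x_i=(e_0+e_i)/\sqrt2$ and $x_*=e_0$. The all-ones vector is an eigenvector of $K$, so

$$\frac{f_*}{\|\bar{\mathbf k}\|_1}=\frac{n^{-1}\sum_iy_i}{1+(n-1)k(1/2)}.$$

The denominator lies in $[1,3/2]$. The promise therefore holds whenever the mean label has magnitude at least $2\gamma$.

Distinguishing Hamming weights $n/2\pm\Theta(\gamma n)$ takes $\Omega(1/\gamma)$ quantum queries [25]. For the classical bound, draw the labels independently with mean either $4\gamma$ or $-4\gamma$. With probability $1-o(1)$, the promise holds and $f_*$ has the corresponding sign. Each query contributes $O(\gamma^2)$ to the relative entropy between the two transcripts, so Pinsker's inequality forces $\Omega(1/\gamma^2)$ queries.

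(b) Take $x_*=e_0$ and $x_i=e_i$, except that one hidden index $j$ has $x_j=(e_0+e_j)/\sqrt2$. Label the first half of the indices $+1$ and the rest $-1$. Then $K=I$ and $f_*=y_j\|\bar{\mathbf k}\|_1$. The data unitary can be implemented with two queries to an oracle marking $j$. Deciding which half contains the marked index takes $\Omega(\sqrt n)$ queries, by the hybrid argument of Ref. [26]. ∎

*Remark.* The amplitude encoding lemma of Ref. [5] states a cost of $O(1/P)$, where $P$ is the sum of the squared rescaled kernel values. The success probability of that procedure is in fact $P/n$, which is at most $1/n$ on the dataset in (b). Part (b) shows that a polynomial cost cannot be avoided without storing more than the data.

### B. Networks below the critical depth

We encode a circuit as a linear system with a clock register, in the spirit of Ref. [1]. The new step is to realize this system as the NTK of a prescribed activation with $\pm1$ labels. Nearly orthogonal copies of each equation amplify the linear term of the kernel until it dominates both the diagonal and the nonlinear terms. About $1/\beta$ copies are needed, so the construction fits within $n$ examples up to depth $L_c$.

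**Theorem IV.2.** Fix an activation for which $a$ and $\chi$ are polynomial-time computable, and fix a rational $0\le\nu<1$. There is a family of instances, each supplied with an index of order $p$ and constant quality, such that

$$s=4,\qquad\delta=\tfrac12,\qquad d\le2n,\qquad L=(\nu+o(1))L_c,\qquad\bar{\mathbf k}=\mathbf k_*,$$

$$\lambda_-=\tfrac12,\qquad\kappa=\mathrm{polylog}(n),\qquad|f_*|\ge\frac{\|\mathbf k_*\|_2\|\mathbf y\|_2}{\mathrm{polylog}(n)}.$$

Theorem III.3 therefore finds $\mathrm{sgn}\,f_*$ in time $\mathrm{polylog}(n)$. For such instances:

- (a) If the data and index are specified by circuits of size $\mathrm{polylog}(n)$, finding the sign is BQP-hard.
- (b) If they are given by oracles, every bounded-error classical algorithm needs $n^{\Omega(1)}$ queries.

*Proof.* **The linear system.** Let $Q$ be an $m$-qubit circuit of Hadamard, NOT and Toffoli gates that accepts with probability at least $2/3$ or at most $1/3$. Deciding which is BQP-hard [27]. After adding idle qubits, we may assume that $Q$ has $\mathrm{poly}(m)$ gates.

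Let $Z_1$ be the Pauli $Z$ gate on the output qubit, and let $\mathsf H$ be the Hadamard gate. Write $Q^TZ_1Q\,\mathsf H^{\otimes m}=U_T\cdots U_1$ as a product of gates. Each $U_t$ is real orthogonal, with at most two nonzero entries in each row and column. The number

$$\Phi=\langle0^m|U_T\cdots U_1|+^m\rangle=1-2\Pr[Q\text{ accepts}]$$

has magnitude at least $1/3$, and its sign is the answer.

On the index set $\mathcal V=\{0,\dots,T\}\times\{0,1\}^m$, define

$$S=\sum_{t=1}^T|t\rangle\langle t-1|\otimes U_t,\qquad A=D(I-S),\qquad G=AA^T.$$

Here $D$ is diagonal, with entries $1$ at time zero and $1/\sqrt2$ at other times. The rows $A_v$ are unit vectors. Each row and column of $A$ has at most three nonzero entries, so each row of $G$ has at most nine. Since $\|S\|\le1$ and $S^{T+1}=0$,

$$\|G\|\le4,\qquad\|G^{-1}\|\le2(T+1)^2.$$

Let $\mathbf b$ be the indicator vector of time zero, so $\|\mathbf b\|=2^{m/2}$, and let $v_*=(T,0^m)$. We have $Ae_{v_*}=e_{v_*}/\sqrt2$ and $A^{-1}\mathbf b=\sum_tS^t\mathbf b$. Consequently

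$$e_{v_*}^TG^{-1}\mathbf b=(A^{-1}e_{v_*})^T(A^{-1}\mathbf b)=\sqrt2\;2^{m/2}\,\Phi. \tag{S7}$$

**The dataset.** Let $\xi=c(T+1)^{-4}$ for a sufficiently small rational constant $c=c(\sigma)>0$. Choose a positive integer $L$ and an even integer $R$ such that

$$L=\frac\nu{1-\nu}\cdot\frac{m\log2}{\log(\chi/a)}+O(1),\qquad1\le R\beta\xi^2\le4.$$

Both can be found in time $\mathrm{poly}(m)$. For $v\in\mathcal V$ and $r\in[R]$, set

$$x_{v,r}=\sqrt\xi\,A_v\oplus\sqrt{1-\xi}\,e_{v,r},\qquad x_*=e_{v_*}\oplus0.$$

We call the $R$ points with the same $v$ a group. Groups at time zero have all labels $+1$. In every other group, the labels are $(-1)^r$.

These unit vectors have at most four nonzero entries, and distinct training points have inner product of magnitude at most $\xi\le1/2$. There are $n=R(T+1)2^m$ of them, in dimension at most $2n$. Since $\log(1/\beta)=L\log(\chi/a)+O(\log(L+1))$,

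$$\log n=\frac{m\log2}{1-\nu}+O(\log m).$$

Hence $L=(\nu+o(1))L_c$ and $T=\mathrm{polylog}(n)$.

**The prediction.** Let $k[\xi G]$ denote entrywise application of $k$, and let $\mathbf 1\in\mathbb R^R$ be the all-ones vector. Then

$$K=(1-k(\xi))I+k[\xi G]\otimes\mathbf 1\mathbf 1^T,\qquad\mathbf k_*=k\big(\sqrt{\xi/2}\big)\,e_{v_*}\otimes\mathbf 1.$$

The second summand of $K$ is positive semidefinite by the Schur product theorem, so $K\succeq I/2$.

Vectors that are constant on each group form an invariant subspace of $K$. It contains $\mathbf k_*$, and the projection of $\mathbf y$ onto it is $\mathbf b\otimes\mathbf 1$. On its orthogonal complement, $K$ equals $(1-k(\xi))I$.

Put $\theta=R\beta\xi\in[1/\xi,4/\xi]$. By Lemma I.1(b) and the sparsity of $G$, the action of $K$ on the invariant subspace is

$$(1-k(\xi))I+R\,k[\xi G]=\theta(G+F),\qquad\|F\|\le\frac1\theta+9C\xi=O(\xi).$$

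For $c$ small enough, it follows that $\|K\|\le5\theta=O(T^4)$ and

$$\|(G+F)^{-1}-G^{-1}\|\le2\|G^{-1}\|^2\|F\|\le\tfrac1{10}.$$

Combining this with (S7) gives

$$\frac{f_*}{\|\mathbf k_*\|_2\|\mathbf y\|_2}=\frac{e_{v_*}^T(G+F)^{-1}\mathbf b}{\theta\sqrt{(T+1)2^m}}=\frac{\sqrt2\,\Phi+e}{\theta\sqrt{T+1}},\qquad|e|\le\tfrac1{10}.$$

This ratio has the sign of $\Phi$ and magnitude $\Omega(T^{-9/2})$.

**The index.** Let $q_*$ be uniform on the group $v_*$. The inner products with $x_*$ are equal and positive on that group and vanish elsewhere. So (I1) and (I2) hold for $x_*$, and $\bar{\mathbf k}=\mathbf k_*$.

For $i=(v,r)$, let $q_i$ put mass $1/2$ on $i$. Spread the other half uniformly over the at most nine groups $v'$ for which $A_v$ and $A_{v'}$ have intersecting supports. Then $q_i(j)\ge1/(18R)$ whenever $x_i\cdot x_j\ne0$.

For $j=i$, the right sides of (I1) and (I3) are at most $1/M$. For $j\ne i$, we have $|\rho_j|\le\xi$ and $w\ge1/4$. The group of $i$ alone contributes at least $4^{-p}R\xi^2$ to the sum in (I1), and its Gram matrix shows that $\|X\|^2\ge R\xi$. The two right sides are thus at most $4^p/(MR)$. Quality $M=18\cdot4^p$ suffices.

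The data and the index are computable from $Q$ in time $\mathrm{poly}(m)$ per access. This proves (a).

**The query bound.** Aaronson and Ambainis [28] consider two oracles $O_1,O_2$ that are diagonal $\pm1$ matrices on $\ell$ qubits. The task is to decide whether

$$\langle0^\ell|\mathsf H^{\otimes\ell}O_2\mathsf H^{\otimes\ell}O_1\mathsf H^{\otimes\ell}|0^\ell\rangle$$

is at least $3/5$ or has magnitude at most $1/100$. They prove that this needs $\Omega(2^{\ell/2}/\ell)$ randomized queries.

Let $Q$ run three copies of this circuit and accept if any copy returns $0^\ell$. It has error below $1/3$ and uses $m=O(\ell)$ qubits. The construction above applies unchanged with oracle gates among the $U_t$. Each training vector depends on at most one oracle value, while the labels, the test point and the index depend on none. A classical algorithm for $\mathrm{sgn}\,f_*$ therefore needs $\Omega(2^{\ell/2}/\ell)=n^{\Omega(1)}$ queries, which proves (b). ∎
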